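# On the optimization of abstaining classifiers from several ROC curves

Claude

*Autonomous unpublished manuscript*

**Abstract** An abstaining classifier lowers its misclassification cost by leaving some instances unclassified. Pietraszek (2007) found the optimal classifier in the bounded-abstention and bounded-improvement models for a single ROC curve with nested base classifiers, and left open the case of several scoring classifiers. We solve this case with no assumption on how the classifiers depend on each other. For any finite set of ROC curves, we determine exactly which pairs of abstention rate and misclassification cost can be guaranteed by any function of the scores. The optimum is an explicit weighted vote of at most five two-threshold classifiers, and five can be necessary. For piecewise-linear curves, the bounded-improvement optimum is found in linear time. The values predicted by the hybrid ROC convex hull are in general unattainable: with unit costs and cost bound $r$, the worst-case ratio of attainable to predicted coverage is exactly $1-r$. They become attainable if each decision may inspect one unlabeled instance on average, and no smaller average suffices.

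**Keywords** Abstaining classifiers · ROC analysis · Classifier combination · Unknown dependence

## 1 Introduction

An abstaining classifier may pass an instance to a human expert instead of labeling it. Its quality is described by the fraction $k$ of instances passed on and by the misclassification cost $rc$ per labeled instance. Pietraszek (2007) studied two ways of trading these quantities. The *bounded-abstention model* minimizes $rc$ under a bound on $k$, and the *bounded-improvement model* minimizes $k$ under a bound on $rc$. His Theorems 3–5 and Algorithm 2 locate the optimum on one ROC curve.

These results require the base classifiers to be *nested*: whatever a stricter classifier labels positive, a more liberal one must label positive too. Thresholds of one score have this property, but separately built classifiers usually do not. For example, suppose that an operator buys several intrusion detectors. Each comes with its own ROC curve, and nobody has evaluated them together. The analyst's capacity and the contractual cost limit must be respected however the detectors' alarms overlap.

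Pietraszek closes his paper with the problem of several scoring classifiers and suggests two approaches. One is to optimize on the hybrid ROC convex hull, ignoring the failure of nestedness. The other is to select from the performance surfaces of the individual classifiers. Later work covers a known joint distribution (Franc et al. 2023) and unknown dependence with a single expected payoff (de Oliveira et al. 2026). In the latter setting, with two classes, the hybrid hull gives the correct value. We show that in the bounded models neither approach does. The reason is that the dependence that is worst for the abstention rate differs from the one that is worst for the cost.

We make two contributions. First, we solve both bounded models for arbitrary sets of scoring classifiers, optimizing over all randomized functions of all scores (Theorem 2). The solution comes with a linear-time algorithm and a sharp bound on the number of classifiers used (Theorems 3 and 4). Second, we bound the error of the hybrid hull, sharply for unit costs, and determine how much unlabeled data removes it (Theorems 5 and 6).

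Section 2 fixes the notation and Sect. 3 constructs the voting classifier. Section 4 solves a penalized model, from which Sect. 5 derives the bounded models. Section 6 compares the result with the hybrid hull. Section 7 discusses earlier work, and Sect. 8 concludes.

## 2 Background and notation

The class $Y$ is "+" with probability $P>0$ and "−" with probability $N=1-P>0$. A false negative costs $c_{12}>0$, a false positive costs $c_{21}>0$, and correct labels cost nothing. We write

$$\omega=\frac{c_{21}}{c_{12}},\qquad h=\frac{c_{12}c_{21}}{c_{12}+c_{21}}.$$

Guessing "+" with probability $c_{12}/(c_{12}+c_{21})$ has expected cost $h$ on either class. Hence only cost bounds $0\le r<h$ are of interest, and for these we put

$$\gamma=1-\frac rh=1-\frac r{c_{12}}-\frac r{c_{21}}>0 .$$

We are given real-valued *scoring classifiers* $\mathcal R_1,\dots,\mathcal R_m$. A binary classifier is a scoring classifier with two values. The law of each pair $(\mathcal R_i,Y)$ is known. A *coupling* $Q$ is any law of $(\mathcal R_1,\dots,\mathcal R_m,Y)$ that agrees with these $m$ laws. The dependence can be chosen separately within each class.

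A function on $\mathbb R^m$ is *additive* if it has the form $\sum_i f_i(\xi_i)$ with bounded Borel $f_i$. Its mean within a class is the same under all couplings. We use the following duality theorem of Kellerer (1984). For a bounded Borel function $f$ on $\mathbb R^m$, the infimum of $\int f$ over all probability measures with given one-dimensional marginals equals the supremum of the means of the additive functions $F\le f$. For finitely many score values this is linear programming duality.

### 2.1 ROC analysis

Let $\eta_i=\Pr(Y=+\mid\mathcal R_i)$. The *ROC curve* of $\mathcal R_i$ is the concave arc from $(0,0)$ to $(1,1)$ formed by the false and true positive rates $(fp,tp)$ of the threshold tests on $\eta_i$, randomized at ties. Its slope at threshold $\eta$ is $\frac NP\frac{\eta}{1-\eta}$. An empirical ROC convex hull (ROCCH; Provost and Fawcett 2001) is such a curve, with one score value per segment. The *hybrid ROCCH* is the upper boundary of the convex hull of all $m$ curves.

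Two points $\alpha\preceq\beta$, in this order along one curve, define a *two-threshold classifier* $\mathcal A_{\alpha,\beta}$. It answers "+" above the threshold of $\alpha$, answers "−" below the threshold of $\beta$, and abstains in between. Its confusion matrix, written in probabilities, is

$$TP=P\,tp_\alpha,\quad FP=N\,fp_\alpha,\quad FN=P(1-tp_\beta),\quad TN=N(1-fp_\beta).\tag{1}$$

## 3 ROC-optimal abstaining classifier for several curves

A *metaclassifier* $\mathcal A$ is a pair of Borel functions $a,b\ge0$ of the score vector with $a+b\le1$. It answers "+" with probability $a$, answers "−" with probability $b$, and otherwise abstains. Its coverage and total cost under a coupling $Q$ are

$$\mathrm{cov}_Q=\mathbb E_Q[a+b],\qquad \mathrm{cost}_Q=\mathbb E_Q\big[c_{12}\,b\,\mathbf 1_{Y=+}+c_{21}\,a\,\mathbf 1_{Y=-}\big].$$

We say that $\mathcal A$ *guarantees* $(k,r)$ if, for every coupling $Q$,

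$$\mathrm{cov}_Q\ge1-k\quad\text{and}\quad \mathrm{cost}_Q\le r\,\mathrm{cov}_Q .$$

| | |
|---|---|
| **Given** | Scoring classifiers with their ROC curves, the class distribution, the costs, and a bound on $k$ or on $r$. |
| **Find** | A metaclassifier that guarantees $(k,r)$ with the other parameter as small as possible. |

**Roles.** Our construction divides the guarantee into four *roles*. Roles 1 and 2 certify the coverage of positive and of negative instances. Roles 3 and 4 give credit for true positives and for true negatives in the denominator of the misclassification cost. Each role is handed out with total weight one, which prevents double counting.

A *member* is a two-threshold classifier on one of the curves together with a nonempty set of roles $S\subseteq\{1,2,3,4\}$. With $s_j=\mathbf 1_{j\in S}$ and the entries (1), define

$$\begin{aligned}
g&=s_1(TP+FN)+s_2(FP+TN),\\
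\ell&=c_{21}FP+c_{12}FN,\\
d&=FP+FN+s_3\,TP+(1-s_3)\,\omega FP+s_4\,TN+(1-s_4)\,FN/\omega .
\end{aligned}\tag{2}$$

A *committee* is a finite list of members $t$ with weights $w_t\ge0$ such that

$$\sum_{t:\ j\in S_t}w_t=1\qquad(j=1,2,3,4).\tag{3}$$

We write $G,L,D$ for the weighted sums of $g,\ell,d$. The set $\mathcal K$ of all triples $(G,L,D)$ does not depend on $r$. It is convex, because committees can be mixed. It is also compact. Indeed, it consists of the sums $\sum_S w_Sx_S$, where $(w_S)$ ranges over the polytope (3) and $x_S$ ranges over the convex hull of the compact set of triples $(g,\ell,d)$ with role set $S$.

**The vote.** On a given instance, each member casts a ballot $(A_t,B_t)$ according to Table 1.

**Table 1** Ballots and their excess cost on each class

| Member's answer | Ballot $(A_t,B_t)$ | $c_{12}B_t-r(A_t+B_t)$ | $c_{21}A_t-r(A_t+B_t)$ |
|---|---|---|---|
| "+", $3\in S_t$ | $(1,\ 0)$ | $-r$ | $c_{21}-r$ |
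| "+", $3\notin S_t$ | $(1-r/c_{12},\ r/c_{12})$ | $0$ | $\gamma c_{21}$ |
| "−", $4\in S_t$ | $(0,\ 1)$ | $c_{12}-r$ | $-r$ |
| "−", $4\notin S_t$ | $(r/c_{21},\ 1-r/c_{21})$ | $\gamma c_{12}$ | $0$ |
| abstains | $(0,\ 0)$ | $0$ | $0$ |

Let $A=\sum_t w_tA_t$, $B=\sum_t w_tB_t$ and $X=\max(0,A+B-1)$. The *vote* of the committee is the metaclassifier

$$a=\min(1,\ A-rX/c_{21}),\qquad b=\min(1,A+B)-a,\tag{4}$$

averaged over the members' randomization at ties.

**Lemma 1** *For $0\le r<h$, the vote is a metaclassifier, and under every coupling*

$$\mathrm{cov}_Q\ge G,\qquad \mathrm{cost}_Q-r\,\mathrm{cov}_Q\le L-rD .$$

*Proof* The only negative entry in the last column of Table 1 is $-r$. It occurs only for members with role 4, whose weights sum to one. Hence $c_{21}A\ge r(A+B-1)$, so $A':=A-rX/c_{21}\ge0$. In the same way $B':=B-rX/c_{12}\ge0$. Moreover,

$$A'+B'=A+B-(r/h)X\ \ge\ A+B-X=\min(1,A+B).$$

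It follows that $0\le a\le A'$ and $0\le b\le B'$. Here $b\ge0$ because $a\le\min(1,A)$, and either $a=A'$, or $a=1$ and $b=0$. Thus (4) is a metaclassifier.

Since $a+b=A+B-X$, these bounds give

$$c_{12}b-r(a+b)\le c_{12}B-r(A+B),\qquad c_{21}a-r(a+b)\le c_{21}A-r(A+B).$$

Use the first inequality on positive instances and the second on negative ones, and take expectations. We have $\gamma c_{21}=c_{21}-r-r\omega$ and $\gamma c_{12}=c_{12}-r-r/\omega$. So by Table 1, member $t$ contributes $w_t(\ell_t-rd_t)$. This proves the cost bound.

Finally, $A+B$ is the total weight of the members that answer. By (3), $a+b=\min(1,A+B)$ is at least the weight of the answering members with role 1, and also at least the weight of those with role 2. Using the former on positive instances and the latter on negative ones gives $\mathrm{cov}_Q\ge G$. □

## 4 Penalized model

To show that nothing beats a committee, we first combine the two worst cases into one objective. In this section $0<r<h$ and $\lambda\ge0$.

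| | |
|---|---|
| **Given** | The data of Sect. 3, a cost level $r$ and a multiplier $\lambda$. |
| **Find** | A metaclassifier maximizing $J_\lambda(\mathcal A)=\inf_Q\mathrm{cov}_Q+\lambda\inf_Q\,(r\,\mathrm{cov}_Q-\mathrm{cost}_Q)$. |

The two infima are taken separately. We begin by finding the best member for a given role set $S$. Put $\Delta=\eta-\omega(1-\eta)$. By (2), answering "+" or "−" at posterior $\eta$ contributes, respectively,

$$\begin{aligned}
\psi_S^+(\eta)&=s_1\eta+s_2(1-\eta)+\lambda\big[\,rs_3\Delta-\gamma c_{21}(1-\eta)\big],\\
\psi_S^-(\eta)&=s_1\eta+s_2(1-\eta)+\lambda\big[-rs_4\Delta/\omega-\gamma c_{12}\,\eta\big]
\end{aligned}\tag{5}$$

per unit of probability to $g+\lambda(rd-\ell)$. Let

$$\psi_S=\max(0,\psi_S^+,\psi_S^-),\qquad v(S)=\max_i\mathbb E\,\psi_S(\eta_i).$$

Note that $\psi_\emptyset=0$. We have $\psi_S^+-\psi_S^-=\lambda\Delta\,(rs_3+rs_4/\omega+\gamma c_{12})$, so the following rule attains $\psi_S$:

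$$\text{“+” if }\Delta\ge0\text{ and }\psi_S^+\ge0;\qquad\text{“−” if }\Delta<0\text{ and }\psi_S^-\ge0;\qquad\text{abstain otherwise.}\tag{6}$$

The functions (5) are affine in $\eta$, with $\psi_S^+(1)\ge0$ and $\psi_S^-(0)\ge0$. Therefore (6) is a two-threshold classifier, and

$$Z_\lambda:=\max_{\mathcal K}\big[G+\lambda(rD-L)\big]=\max\Big\{\sum_{S\neq\emptyset}w_S\,v(S):\ w\ge0,\ \sum_{S\ni j}w_S=1\text{ for all }j\Big\}.\tag{7}$$

**Theorem 1** *The maximum of $J_\lambda$ over all metaclassifiers equals $Z_\lambda$.*

*Proof* By Lemma 1, the vote of a committee attaining (7) has $J_\lambda\ge Z_\lambda$. We prove in four steps that every metaclassifier $(a,b)$ has $J_\lambda\le Z_\lambda$.

*In the first step we assign prices to the roles.* Write $z(S)=\sum_{j\in S}z_j$. Let $z$ minimize $\sum_jz_j$ subject to $z(S)\ge v(S)$ for all $S$. This program is the dual of (7), so $\sum_j z_j=Z_\lambda$. Also $z_j\ge v(\{j\})\ge0$. By minimality, each $j$ belongs to some $S$ with $z(S)=v(S)$. For this $S$,

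$$z_j\le v(S)-v(S\setminus\{j\})\le\max_i\mathbb E\big[\psi_S(\eta_i)-\psi_{S\setminus\{j\}}(\eta_i)\big].$$

By (5), for $j=1,2,3,4$ the last integrand is at most $\eta$, $1-\eta$, $\lambda r\max(0,\Delta)$ and $\lambda r\max(0,-\Delta/\omega)$, respectively.

Let $e_i=\mathbb E\min(c_{12}\eta_i,\,c_{21}(1-\eta_i))$, and let $e=\min_ie_i$ be the cost of the best binary classifier on any curve. For classifier $i$, the means of $\max(0,\Delta)$ and $\max(0,-\Delta/\omega)$ are $P-e_i/c_{12}$ and $N-e_i/c_{21}$. With $(M_1,\dots,M_4)=(P,N,\lambda rP,\lambda rN)$ we obtain

$$M_1-z_1\ge0,\quad M_2-z_2\ge0,\quad M_3-z_3\ge\frac{\lambda re}{c_{12}},\quad M_4-z_4\ge\frac{\lambda re}{c_{21}}.\tag{8}$$

For the full role set, (5) reads $\psi^+=1+\lambda(r-c_{21}(1-\eta))$ and $\psi^-=1+\lambda(r-c_{12}\eta)$. Hence $Z_\lambda\ge1+\lambda(r-e)$, that is,

$$\sum_j(M_j-z_j)\le\lambda e.\tag{9}$$

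*In the second step we split the metaclassifier among the scores.* For four functions $F=(F_1,\dots,F_4)$, put

$$I(F)=\mathbb E\big[\mathbf 1_{Y=+}(F_1+\lambda rF_3)+\mathbf 1_{Y=-}(F_2+\lambda rF_4)\big].$$

Fix $\varepsilon>0$ and apply Kellerer's theorem to each class and to each of the two infima in $J_\lambda$. This yields additive functions with $J_\lambda\le I(F)+\varepsilon$ and

$$F_1,F_2\le a+b,\qquad F_3\le a+b-\frac{c_{12}}r\,b,\qquad F_4\le a+b-\frac{c_{21}}r\,a .$$

Define an additive function $T$ by

$$\frac r{c_{12}}F_3+\frac r{c_{21}}F_4=-\gamma T.\tag{10}$$

The left side is at most $(r/h)(a+b)-(a+b)=-\gamma(a+b)$, so $T\ge a+b$. Thus $F_j\le\min(1,T)$ for all $j$. The additive functions $H_j=T-F_j$ are nonnegative, and (10) is equivalent to

$$T=\frac r{c_{12}}H_3+\frac r{c_{21}}H_4 .$$

Write $H_j=H_j^0+\sum_{i=1}^mH_j^i(\xi_i)$, where $\inf H_j^i=0$ for $i\ge1$. The constant $H_j^0$ equals $\inf H_j$ and is therefore nonnegative. For $i=0,\dots,m$ set

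$$T^i=\frac r{c_{12}}H_3^i+\frac r{c_{21}}H_4^i\ge0,\qquad F_j^i=T^i-H_j^i .$$

Then $F_j=\sum_{i=0}^mF_j^i$, and each pair $(F^i,T^i)$ satisfies (10). For $i\ge1$ let $\theta_j^i=\sup F_j^i$. Since $T^i\ge0$ and $\inf H_j^i=0$, we have

$$\theta_j^i\ge0,\qquad F_j^i\le\min(\theta_j^i,T^i),\qquad F_j^0+\sum_{i=1}^m\theta_j^i=\sup F_j\le1.\tag{11}$$

*In the third step we bound the share of one score.* Fix $i\ge1$ and let $S(\tau)=\{j:\theta_j^i>\tau\}$. Consider a value of $\mathcal R_i$ with posterior $\eta$, and suppose that $\Delta\ge0$. Eliminating $F_4^i$ by (10), the conditional mean of the integrand of $I(F^i)$ becomes

$$\eta F_1^i+(1-\eta)F_2^i+\lambda r\Delta F_3^i-\lambda\gamma c_{21}(1-\eta)\,T^i .$$

The coefficients of $F_1^i,F_2^i,F_3^i$ are nonnegative, and (11) gives $F_j^i\le\int_0^{T^i}\mathbf 1_{j\in S(\tau)}\,d\tau$. So the expression is at most

$$\int_0^{T^i}\psi^+_{S(\tau)}(\eta)\,d\tau\le\int_0^\infty\psi_{S(\tau)}(\eta)\,d\tau .$$

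If $\Delta<0$, we eliminate $F_3^i$ instead and get

$$\eta F_1^i+(1-\eta)F_2^i-\lambda r(\Delta/\omega)F_4^i-\lambda\gamma c_{12}\,\eta\,T^i .$$

This has the same bound, with $\psi^-$ in place of $\psi^+$. The sets $S(\tau)$ do not depend on the score value, so taking expectations gives

$$I(F^i)\le\int_0^\infty v(S(\tau))\,d\tau\le\int_0^\infty z(S(\tau))\,d\tau=\sum_jz_j\theta_j^i.\tag{12}$$

*In the fourth step we add up the shares.* The constant part contributes $I(F^0)=\sum_jM_jF_j^0$. By (11), (12) and $z_j\ge0$,

$$I(F)\le\sum_jz_j(1-F_j^0)+\sum_jM_jF_j^0=Z_\lambda+\sum_j(M_j-z_j)(T^0-H_j^0).$$

By (8) and (9), the last sum is at most

$$\lambda e\Big(T^0-\frac r{c_{12}}H_3^0-\frac r{c_{21}}H_4^0\Big)=0 .$$

Hence $J_\lambda\le Z_\lambda+\varepsilon$ for every $\varepsilon>0$. □

## 5 Bounded models

Both bounded models are solved by the following theorem, which is our main result.

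**Theorem 2** *Let $\mathcal R_1,\dots,\mathcal R_m$ be arbitrary scoring classifiers, and let $0\le k\le1$ and $0\le r<h$. Some metaclassifier guarantees $(k,r)$ if and only if some committee satisfies*

$$G\ge1-k\qquad\text{and}\qquad L\le rD.\tag{13}$$

*In that case the committee can be chosen with at most five members, and its vote guarantees $(k,r)$.*

*Proof* By Lemma 1, the vote of a committee satisfying (13) guarantees $(k,r)$.

Conversely, let $\mathcal A$ guarantee $(k,r)$ with $r>0$, and suppose that no committee satisfies (13). Then the compact convex set of pairs $(G,\,rD-L)$ is disjoint from the quadrant $[1-k,\infty)\times[0,\infty)$. Strict separation gives $\lambda_0,\lambda_1\ge0$ such that

$$\lambda_0G+\lambda_1(rD-L)<\lambda_0(1-k)\qquad\text{on }\mathcal K .$$

By compactness this remains true after a small increase of $\lambda_0$, so we may assume $\lambda_0>0$. For $\lambda=\lambda_1/\lambda_0$ we get $Z_\lambda<1-k\le J_\lambda(\mathcal A)$, contradicting Theorem 1.

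If $r=0$, then $\mathcal A$ guarantees $(k,r')$ for every $r'\in(0,h)$. Letting $r'\to0$ and using the compactness of $\mathcal K$ gives (13).

To reduce the size of a committee, keep its members and maximize $G$ over the weights, subject to the four equations (3) and to $rD-L$ keeping its value. This is a bounded linear program with five equations. It has an optimal solution with at most five nonzero weights. □

### 5.1 Bounded-abstention model

For a bound $k_{\max}<1$, the smallest cost that can be guaranteed is

$$rc_{BA}=\min\{L/D:\ (G,L,D)\in\mathcal K,\ G\ge1-k_{\max}\}.\tag{14}$$

Here $D=0$ forces $L=0$, and we read $0/0$ as $0$. To see this, note that by compactness there is a least $r\ge0$ for which (13) can be met, and it equals the right side of (14). It is at most $e\le h$, since the best binary classifier, given all roles, has $G=D=1$ and $L=e$. By Theorem 2, no smaller cost can be guaranteed. The value is attained by a vote if it is below $h$, and by that binary classifier otherwise.

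For smooth curves, the members (6) can be read off from slopes. An interior threshold with $\Delta\ne0$ solves $\psi_S^+=0$ or $\psi_S^-=0$, which gives

$$f'_{\rm ROC}(fp_\alpha)=\frac NP\,\frac{\lambda(\gamma c_{21}+r\omega s_3)-s_2}{s_1+\lambda rs_3},\qquad f'_{\rm ROC}(fp_\beta)=\frac NP\,\frac{s_2+\lambda rs_4}{\lambda(\gamma c_{12}+rs_4/\omega)-s_1}.\tag{15}$$

For $m=1$ there is only one coupling, and the member with all four roles maximizes $J_\lambda$. With $\rho=r+1/\lambda$, its two slopes are $\frac NP\frac{c_{21}-\rho}{\rho}$ and $\frac NP\frac{\rho}{c_{12}-\rho}$. Eliminating $\rho$ yields

$$f'_{\rm ROC}(fp_\beta)\Big(f'_{\rm ROC}(fp_\alpha)+\frac NP(1-\omega)\Big)=\Big(\frac NP\Big)^2\omega .$$

This is the optimality condition of Pietraszek (2007).

### 5.2 Bounded-improvement model

For a cost bound $r<h$, Theorem 2 shows that the largest coverage that can be guaranteed is

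$$\phi^*(r)=\max\{G:\ (G,L,D)\in\mathcal K,\ L\le rD\}.\tag{16}$$

Suppose that the curves are piecewise linear, with $n$ segments in total, and that $0<r<h$. Fix a curve and a role set. At $\lambda=0$, rule (6) answers on every segment. Since (5) is affine in $\lambda$, each segment is answered up to a critical value of $\lambda$, possibly infinite, and is left unanswered afterwards. This leads to Algorithm 1.

**Algorithm 1** Optimal classifier in the bounded-improvement model

1. For each curve and each nonempty $S$, compute the critical value of every segment.
2. Start from the classifier that answers everywhere according to the sign of $\Delta$. Repeatedly switch to abstention the innermost answered segment on the "+" side or on the "−" side, whichever has the smaller critical value. Record each classifier met as a member with role set $S$.
3. Over all recorded members, maximize $G$ subject to (3) and $L\le rD$.
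4. Return the vote (4) of a basic optimal solution.

**Theorem 3** *Algorithm 1 returns a metaclassifier that guarantees $(1-\phi^*(r),\,r)$, and it can be implemented with $O(n)$ arithmetic operations.*

*Proof* For every $\lambda$, rule (6) is a two-threshold classifier. So on each side the critical values are nondecreasing from the inside outwards, and step 2 merges two sorted lists. It records rule (6) for every $\lambda\ge0$.

Committees of recorded members therefore attain $Z_\lambda$ for all $\lambda$, and their triples form a compact convex set. The separation argument in Theorem 2 uses only these two facts, so step 3 has value $\phi^*(r)$.

The linear program has five rows and at most $15(n+m)\le30n$ columns. Its dual has five variables, and linear programs in fixed dimension are solvable in time linear in the number of constraints (Megiddo 1984). □

Since $\phi^*$ is nondecreasing, bisection on $r$ solves the bounded-abstention model to accuracy $\varepsilon$ in $O(n\log(h/\varepsilon))$ operations.

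### 5.3 Number of base classifiers

With one ROC curve, a single two-threshold classifier is optimal. With several curves, the number five in Theorem 2 cannot be lowered.

**Theorem 4** *There are five scoring classifiers and a pair $(k,r)$ that can be guaranteed from all five, but not from any four of them.*

*Proof* Take $c_{12}=c_{21}=1$, $r=1/5$ and $P=N=1/2$. We measure probabilities in units of $1/200$, so each class has mass 100. A score value with positive mass $x$ and negative mass $y$ is written $(x,y)$. Each classifier has the values listed for it in Table 2, and one further value that carries the remaining mass.

Let $\lambda=5$. By (5), answering "+" or "−" on $(x,y)$ contributes, respectively,

$$s_1x+s_2y+s_3(x-y)-3y\qquad\text{or}\qquad s_1x+s_2y+s_4(y-x)-3x$$

to $g+d-5\ell$. For the minority label this contribution is negative. For the majority label it is at most $2\max(x,y)-3\min(x,y)$. That bound is negative on the five remaining values $(82,91)$, $(97,88)$, $(62,88)$, $(82,59)$ and $(87,100)$.

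Put $z=(16,11,13,1)$, and call $z(S)-(g+d-5\ell)$ the *slack* of a member. A member that always abstains has slack $z(S)>0$. Table 2 lists all other deterministic choices that give only majority labels on listed values.

**Table 2** Slacks in the example

| Classifier | Answers | Slack | Zero only for | $g$ | $d-5\ell$ |
|---|---|---|---|---|---|
| $\mathcal R_1$ | + on $(16,1)$ | $3+10s_2-2s_3+s_4$ | never | | |
| $\mathcal R_1$ | − on $(2,8)$ | $6+14s_1+3s_2+13s_3-5s_4$ | never | | |
| $\mathcal R_1$ | both of these | $9-2s_1+2s_2-2s_3-5s_4$ | $\{1,3,4\}$ | 18 | 12 |
| $\mathcal R_2$ | − on $(3,12)$ | $9+13s_1-s_2+13s_3-8s_4$ | $\{2,4\}$ | 12 | 0 |
| $\mathcal R_3$ | + on $(38,12)$ | $36-22s_1-s_2-13s_3+s_4$ | $\{1,2,3\}$ | 50 | −10 |
| $\mathcal R_4$ | − on $(18,41)$ | $54-2s_1-30s_2+13s_3-22s_4$ | $\{1,2,4\}$ | 59 | −31 |
| $\mathcal R_5$ | + on $(13,0)$ | $3s_1+11s_2+s_4$ | $\{3\}$ | 0 | 13 |

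Any other answer strictly increases the slack, and randomization averages slacks. So all slacks are nonnegative, and exactly five members have slack zero. By (3), every committee satisfies $G+D-5L\le\sum_jz_j=41$.

A committee with $G\ge41$ and $D\ge5L$ must therefore use only these five members and have $D=5L$. For their weights, (3) gives $w_1=w_2=w_3$ and $w_4=w_5=1-2w_1$. The equation $D-5L=2w_1-18w_4=0$ then forces

$$w_1=w_2=w_3=9/19,\qquad w_4=w_5=1/19 .$$

These weights do give $G=41$, and all of them are positive. Theorem 2, applied to the five classifiers and to each set of four, proves the claim with $k=159/200$. □

## 6 Comparison with the hybrid ROCCH

We now evaluate the two approaches mentioned in the introduction. For points $\alpha\preceq\beta$ on the hybrid ROCCH, (1) defines a *nominal coverage* $TP+FP+FN+TN$ and a *nominal cost* $c_{21}FP+c_{12}FN$. These would be the true values if the classifiers were nested.

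Let $\phi_{\rm hull}(r)$ be the largest nominal coverage among pairs whose nominal cost is at most $r$ times their nominal coverage. Let $\phi_{\rm sel}(r)$ be the largest coverage obtainable under the cost bound $r$ by selecting one two-threshold classifier at random. Such a selection is a committee in which every member has all four roles.

### 6.1 Loss of coverage

**Theorem 5** *For $0\le r<h$,*

$$\Big(1-\frac r{\min(c_{12},c_{21})}\Big)\phi_{\rm hull}\le\phi^*\le\phi_{\rm hull},\qquad \phi_{\rm sel}\le\phi^*\le2\,\phi_{\rm sel}.$$

*For $c_{12}=c_{21}=1$ and every $0<r<1/2$, there are two binary classifiers with*

$$\phi^*=(1-r)\,\phi_{\rm hull}=2(1-r)\,\phi_{\rm sel}>0 .$$

*Proof* First we show that $\phi^*\le\phi_{\rm hull}$, following de Oliveira et al. (2026). Let $W$ be a score whose ROC curve is the hybrid ROCCH. With two classes, a score whose curve lies on or below that of $W$ can be simulated from $W$ by a randomization that does not depend on the class (Blackwell 1953). Simulating every $\mathcal R_i$ in this way gives a coupling under which each metaclassifier is a randomized function of $W$.

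Among such functions with a given coverage, the cost is minimized by giving the Bayes label where the conditional cost is lowest (Chow 1970; Franc et al. 2023). That rule is a two-threshold classifier on the hybrid ROCCH, which proves the bound.

Next, let $(\alpha,\beta)$ attain $\phi_{\rm hull}$, and write each point as a convex combination of points on the individual curves. The points making up $\alpha$ define members that only answer "+". Give them roles $\{1,3\}$. The points making up $\beta$ define members that only answer "−". Give them roles $\{2,4\}$. With the convex coefficients as weights, $D=\phi_{\rm hull}$ and $L\le rD$, and

$$G=D-FP-FN\ge D-\frac{L}{\min(c_{12},c_{21})} .$$

This proves the first inequality. Giving the same members all roles and half their weights shows that $\phi_{\rm sel}\ge\phi_{\rm hull}/2\ge\phi^*/2$. The inequality $\phi_{\rm sel}\le\phi^*$ is immediate.

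For the example, let $P=N=1/2$. Each of two binary classifiers fires with probability $1/4$. When $\mathcal R_1$ fires, the instance is negative with probability $r$. When $\mathcal R_2$ fires, it is positive with probability $r$.

Under the coupling $Q_0$ in which they never fire together, the three possible outcomes have smallest conditional costs $r$, $r$ and $1/2$. The last belongs to the *silent* outcome, where neither fires. The hybrid ROCCH is the ROC curve of these three outcomes, so $\phi_{\rm hull}=1/2$. Moreover, a metaclassifier that meets the cost bound under $Q_0$ must abstain on the silent outcome.

Let $Q_1$ be the coupling in which both fire on mass $r/4$ of each class. Under $Q_1$, the non-silent outcomes have probability $(1-r)/2$. Hence $\phi^*\le(1-r)/2$, and the first inequality gives equality.

Finally, when a single classifier does not fire, the smallest conditional cost is $(1+r)/3>r$. A random selection can therefore answer only when the selected classifier fires, and $\phi_{\rm sel}=1/4$. □

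### 6.2 Using unlabeled instances

We now allow the metaclassifier, before each decision, to inspect the scores of fresh unlabeled instances. These are drawn independently from the true coupling, one at a time, until the procedure stops, which it must do almost surely. Nothing is remembered between decisions.

**Theorem 6** *For any $\alpha\preceq\beta$ on the hybrid ROCCH, there is a procedure that has exactly the nominal coverage and cost under every coupling, and draws at most one unlabeled instance per decision on average. No number of unlabeled instances allows a guarantee better than the nominal optimum. The bound of one instance cannot be replaced by a smaller constant.*

*Proof* Realize $\alpha$ and $\beta$ by randomized binary classifiers $\mathcal C_\alpha$ and $\mathcal C_\beta$, and let $k$ be the nominal abstention rate. If $k=0$, use $\mathcal C_\alpha$ alone.

Otherwise, call an instance a *conflict* if $(\mathcal C_\alpha,\mathcal C_\beta)=(+,-)$, and a *gap* if $(\mathcal C_\alpha,\mathcal C_\beta)=(-,+)$. Let $\delta_+$ and $\delta_-$ be the unknown masses of positive and negative conflicts, and put $\delta=\delta_++\delta_-$. Since $\Pr(\mathcal C_\beta=+)-\Pr(\mathcal C_\alpha=+)=k$, gaps have probability $k+\delta$. The procedure is as follows.

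- If the two classifiers agree, output their label.
- On a conflict, output "+" with probability $c_{21}/(c_{12}+c_{21})$, and "−" otherwise.
- On a gap, repeat the following round. With probability $k/(1+k)$, stop and abstain. Otherwise draw an unlabeled instance. If it is a conflict, stop and make the guess of cost $h$ from Sect. 2.

On a gap, the procedure guesses with probability $\delta/(k+\delta)$ and draws $1/(k+\delta)$ instances on average. Overall it therefore abstains with probability $k$, guesses with probability $\delta$, and draws one instance on average. Its cost is

$$c_{21}(FP-\delta_-)+c_{12}(FN-\delta_+)+\frac{c_{21}^2\delta_-+c_{12}^2\delta_+}{c_{12}+c_{21}}+h\delta=c_{21}FP+c_{12}FN .$$

For the second claim, use the coupling generated by $W$ in the proof of Theorem 5. The unlabeled instances are independent of the instance being classified, so any procedure is still a randomized function of $W$.

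For the third claim, use the example of Theorem 5. A procedure that meets the cost bound under $Q_0$ almost surely abstains on silent instances under $Q_0$. Every finite sequence of outcomes without a joint firing has positive probability under $Q_0$. So under $Q_1$, the procedure can answer on a silent instance only after drawing a joint firing.

Each draw is a joint firing with probability $r/2$, whatever happened before. If the procedure makes $u$ draws on average under $Q_1$, the union bound shows that its coverage is at most $(1-r)/2+ur/2$. This reaches $\phi_{\rm hull}=1/2$ only if $u\ge1$. □

With this procedure in place of the usual two-classifier rule, optimizing on the hybrid ROCCH is valid and optimal in both bounded models, without nestedness.

## 7 Related work

The reject option goes back to Chow (1970). The bounded models and the classifiers $\mathcal A_{\alpha,\beta}$ are those of Pietraszek (2007), whose optimality condition is our case $m=1$. He also proves uniqueness for strictly concave curves, which we do not claim for several curves. Franc et al. (2023) solve the bounded models for general losses when the distribution is known, and show that they lead to the same strategies as the cost-based model. Applying their solution to several scores requires the joint law, as does the Neyman–Pearson combination of Barreno et al. (2007).

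The closest work is that of de Oliveira et al. (2026), first circulated in 2021. They maximize one expected payoff against the worst coupling of given information sources. For two states, they show that the value is that of the Blackwell supremum, which is the hybrid ROCCH. This settles the cost-based model under unknown dependence, where two sources suffice. Theorems 4 and 5 show that both conclusions fail in the bounded models.

Dividing a decision problem among specialized sources, and converting their summed recommendations into an action, are ideas from that paper, which also uses transport duality. Our penalized model can be written as a four-state instance of their problem, with two copies of each class. Their Theorem 3 then describes its value as a concavification and implies that a bounded number of sources suffices. What we add is the explicit solution through four roles and two-threshold members, the constrained optima (14) and (16), the sharp number five, and the algorithm.

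Balsubramani (2016) derives minimax abstaining ensembles from error bounds and the predictions of all classifiers on the unlabeled test set. The abstention rate is then observable, and favorable dependence can be exploited. Theorem 2 uses no such data, and Theorem 6 determines how much of it is needed to reach the hull.

Kalai et al. (2012) and Gangrade et al. (2021) build abstaining classifiers from separately trained one-sided classifiers. The latter bound the overlap by the errors and lose at most $2\varepsilon$ of coverage at error level $\varepsilon$. The first inequality of Theorem 5 rests on the same observation. For two classes, Theorem 2 gives the exact guarantee, and Theorem 6 removes the loss. Kalan et al. (2026) and Rava and Gang (2026) study the complementary problem of meeting class-conditional error bounds from finite samples.

Several tools in our proofs are classical. Weights satisfying (3) are the balanced collections of Shapley (1967), and the dual of (7) is familiar from his study of the core. The integral over level sets in (12) is the extension of a set function used by Lovász (1983). The loop in Theorem 6 is the two-coin algorithm of Gonçalves et al. (2017).

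## 8 Summary and conclusions

We determined the optimal abstaining classifier in both bounded models for any finite set of scoring classifiers with unknown dependence. It is a vote of at most five two-threshold classifiers. It can cover almost twice as many instances as the best random selection of a single classifier, yet it may fall short of what the hybrid ROCCH predicts. One unlabeled instance per decision, on average, is sufficient and in general necessary to close this gap.

Our results treat the ROC curves as exact and assume two classes with no cost for correct labels. Estimation error in the curves, full cost matrices, and an equally explicit solution for more classes remain to be studied.
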